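# Dominant Nets for k-Center Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric $k$-center problem with $z$ outliers, we must cover all but $z$ of $n$ given points by $k$ balls of smallest common radius. We show that every finite metric space has, for every $r$, an $r$-net whose $k$ heaviest points represent at least as many points as any $k$ sets of diameter $r$ contain, *for all $k$ simultaneously*. Such a *dominant net* can be computed in deterministic polynomial time. One sorted list per radius therefore yields a 2-approximation for all $k$ and $z$, with neither budget violated, and no smaller factor is possible even on the line. The best previous guarantee of this kind was the factor 3 of Charikar, Khuller, Mount, and Narasimhan (2001).

We then prove that 2 is a sharp threshold for the size of data structures that receive $k$ and $z$ at query time. Let $\Delta$ be the aspect ratio. For any fixed approximation ratio above 2, the centers can be reported from $O(n\log n\log\Delta)$ bits, and the radius from $O(\sqrt n\log\Delta)$ bits, which is optimal. For any ratio below 2, these tasks require $\Omega(n^2)$ and $\Omega(n)$ bits, respectively.

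## 1 Introduction

When data is clustered, the right number of clusters and the amount of noise are rarely known beforehand. It is therefore useful to process the data once and to choose these parameters afterwards.

For the $k$-center problem without outliers, this flexibility is free. Gonzalez [7] computes one ordering of the points whose prefixes are 2-approximations for all $k$. Similarly, the algorithm of Hochbaum and Shmoys [11] needs just one net per radius. A better ratio is NP-hard to achieve [12].

With outliers, the known algorithms offer either flexibility or the optimal ratio. For a given radius, the greedy algorithm of Charikar et al. [6] produces a sequence of centers that does not depend on $k$ or $z$, but its guarantee is 3. The 2-approximations [4, 5, 10] round a linear program written for one particular $k$.

Our starting point is the data structure of Biabani, Hennes, Monemizadeh, and Schmidt [3], which takes $k$ and $z$ as part of the query. It stores a hierarchy of nets and records how many input points each net point represents. Its authors observe that a good solution cannot simply be read from a level of this hierarchy, and so they run the greedy algorithm at every query. We ask whether this obstacle belongs to all nets or only to arbitrarily chosen ones:

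> *Is there a net whose $k$ heaviest points are a good solution for every $k$ at once?*

**Our setting** Let $P$ be a set of $n\ge2$ points in a metric space $(M,d)$, with distances between distinct points in $[1,\Delta]$, where $\Delta\ge 2$. No bound on the dimension is assumed. For $1\le k\le n$ and $z\ge0$, let $\mathrm{OPT}(k,z)$ be the least radius at which $k$ balls centered in $P$ cover at least $n-z$ points. Points may carry positive integer weights $w$ of total $W$, and the default is $w\equiv1$. For a vector $x$ and a set $X$, we write $x(X)=\sum_{p\in X}x(p)$.

An *$r$-net* is a set $N\subseteq P$ with pairwise distances greater than $r$, together with a map $\mathrm{rep}\colon P\to N$ such that $d(p,\mathrm{rep}(p))\le r$ for all $p$. The *weight* of a net point $s$ is $w(\mathrm{rep}^{-1}(s))$. Let $\mathrm{top}(k)$ be the total weight of the $k$ heaviest net points, or of all of them if $k>|N|$. The net is **dominant** if
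$$\mathrm{top}(k)\ \ge\ w(K_1\cup\dots\cup K_k)$$
for every $k$ and all sets $K_1,\dots,K_k\subseteq P$ of diameter at most $r$.

**Our results compared to related work** Our first result answers the question above.

**Theorem 1.1** (Main theorem). *Every weighted point set has a dominant $r$-net for every $r\ge0$, and one can be computed deterministically in time polynomial in $n$ and $\log W$. In particular, for every $\rho$ there is a sequence of input points such that, for all $k$, the balls of radius $2\rho$ around its first $k$ points cover at least as much weight as any $k$ balls of radius $\rho$ in $M$. The factor 2 cannot be reduced, even for $M=\mathbb R$ and with unlimited running time.*

Table 1: Guarantees with at most $k$ centers and at most $z$ outliers.

| Year | Ref. | Approx | Centers of the optimum | One list per radius serves all $k,z$ |
|---|---|---|---|---|
| 2001 | [6] | 3 | in $M$ | yes |
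| 2016, 2017 | [4], [10] | 2 | in $P$ | no |
| 2022 | [5] | 2 | in $M$ | no |
| now | Thm 1.1 | 2 | in $M$ | yes |

The closest results are those of Chakrabarty, Goyal, and Krishnaswamy [4] and of Harris, Pensyl, Srinivasan, and Trinh [10]. They also partition the points into clusters of radius $2\rho$ and open the $k$ heaviest. They show that for every $k$ some partition works, whereas we show that one partition works for every $k$.

Equivalently, the weights of a dominant net majorize those of every partition into sets of diameter at most $r$. The net is thus at least as good as each such partition under all Schur-concave costs at once, including the number of clusters and every Rényi entropy.

Our second result determines how much must be stored to answer all queries $(k,z)$. An *index* is a bit string computed from $P$, whose points are named $1,\dots,n$. A fixed decoder answers queries from this string, $n$, and the ratio $\alpha$ alone. An $\alpha$-approximate *center index* returns at most $k$ centers that cover at least $n-z$ points within radius $\alpha\,\mathrm{OPT}(k,z)$. An $\alpha$-approximate *radius index* returns a number between $\mathrm{OPT}(k,z)$ and $\alpha\,\mathrm{OPT}(k,z)$.

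**Theorem 1.2** (Space threshold). *For fixed $\alpha$, the worst-case size of an $\alpha$-approximate index satisfies the bounds in Table 2. For $\alpha>2$, both indexes can be built in time polynomial in $n$ and $\log\Delta$, and the center index has query time $O(k+\log\log\Delta)$.*

Table 2: Index sizes in bits. All lower bounds are unconditional.

| Ratio | Output | Upper bound | Lower bound | The lower bound holds for |
|---|---|---|---|---|
| $\alpha>2$ | centers | $O(n\log n\log\Delta)$ | $\Omega(n)$ | $\Delta=\alpha+1$ |
| $1<\alpha<2$ | centers | $O(n^2\log\Delta)$ | $\Omega(n^2)$ | $\Delta=2$ |
| $\alpha>2$ | radius | $O(\sqrt n\log\Delta)$ | $\Omega(\sqrt n\log\Delta)$ | the line, $n^3\le\Delta\le2^{\sqrt n}$ |
| $1<\alpha<2$ | radius | $O(n\log\Delta)$ | $\Omega(n)$ | constant doubling dimension, $\Delta= n$ |

For $\alpha>3$, the upper bounds could also be derived from [6]. Theorem 1.1 carries them down to the threshold. Storing a separate solution from [4] for each $k$ would instead take quadratic space.

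The structures of [3] and of Pellizzoni, Pietracaprina, and Pucci [15] achieve the ratio $3+\varepsilon$, with query times exponential in the doubling dimension. They also support insertions and deletions, while our structure is static.

**Navigating nets.** In a navigating net [13], each level is a net of the level below. The nets behind Theorem 1.2 are computed independently of each other. They can also be stacked, which gives a navigating net in which every query is solved, up to a constant factor, by the $k$ heaviest points of one level (Lemma 2.4).

**Challenges with all $k$ at once.** Optimal solutions for different $k$ need not be nested. A point can be covered for one value of $k$ and be an outlier for the next. The roundings in [4, 10] scan the points in order of their fractional coverage, and this order changes with $k$.

We obtain an order from packings instead. We repeatedly remove a largest packing from the point set, and then scan the points in reverse order of removal. Each prefix of the resulting net is competitive on each removed packing separately, so the guarantees add up.

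## 2 Our data structure

This section describes the indexes for $\alpha>2$, given the dominant nets constructed in Section 3. Input points have unit weight.

**Levels $R$ and nets $N_r$.** Put $\lambda=\alpha/2$ and $R=\{0\}\cup\{\lambda^j\mid 0\le j\le\lceil\log_\lambda\Delta\rceil\}$. For each $r\in R$, we compute a dominant $r$-net $N_r$ of $P$ and write $\mathrm{top}_r$ for its function $\mathrm{top}$.

**Stored information.** The center index stores each $N_r$ in order of nonincreasing weight, together with the prefix sums $\mathrm{top}_r(k)$. The radius index stores only the multiset of weights of each $N_r$.

**Queries.** Level $r$ *succeeds* on $(k,z)$ if $\mathrm{top}_r(k)\ge n-z$. The highest level consists of one point and always succeeds. If level 0 succeeds, we select it. Otherwise, binary search finds a successful level whose predecessor fails, and we select that level. As noted in [3], such a search does not need monotonicity. We return the selected $r$, or the first $k$ points of $N_r$.

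**Properties of our data structure.** We abbreviate $\mathrm{OPT}=\mathrm{OPT}(k,z)$.

**Lemma 2.1** (Successful levels). *If level $r$ succeeds, its $k$ heaviest points form a solution of radius at most $r$. Every level $r\ge2\,\mathrm{OPT}$ succeeds.*

*Proof.* The first claim holds because each point is within distance $r$ of its representative. For the second, the optimal clusters have diameter at most $r$ and contain at least $n-z$ points, so dominance applies. ∎

**Lemma 2.2** (Approximation guarantee). *The selected level satisfies $\mathrm{OPT}\le r\le\alpha\,\mathrm{OPT}$.*

*Proof.* The first inequality follows from Lemma 2.1, and the second is trivial for $r=0$. If $r>0$, then level 0 fails, so $\mathrm{OPT}>0$ and hence $\mathrm{OPT}\ge1$. This settles $r=1$. If $r>1$, then level $r/\lambda$ fails, so $r/\lambda<2\,\mathrm{OPT}$. ∎

If space is not a concern, we can take all pairwise distances and 0 as levels. The lowest successful level is then at most the largest diameter of an optimal cluster, which gives the ratio 2 exactly.

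**Lemma 2.3** (Space and query time). *The center index uses $O(n\log n\log\Delta)$ bits and has query time $O(k+\log\log\Delta)$. The radius index uses $O(\sqrt n\log\Delta)$ bits.*

*Proof.* There are $O(\log\Delta)$ levels. In the center index, a level holds $O(n)$ numbers of $O(\log n)$ bits, and testing success takes one lookup. In the radius index, a level is an integer partition of $n$. There are fewer than $e^{\pi\sqrt{2n/3}}$ such partitions [1, Theorem 14.5], so the rank of one fits in $O(\sqrt n)$ bits. ∎

The next lemma, proved in Appendix A, is the nested variant.

**Lemma 2.4** (Navigating net). *Let $N^0=P$, and for $j\ge1$ let $N^j$ be a dominant $6^{j-1}$-net of the weighted set $N^{j-1}$. For any $(k,z)$, take the lowest level whose $k$ heaviest points have total weight at least $n-z$. These points are a 24-approximate solution.*

## 3 Our algorithm

**Overview** Fix $r$. Call a subset of $P$ a *clique* if its diameter is at most $r$, and *separated* if all its pairwise distances exceed $r$. Let $B(S)$ be the set of points of $P$ within distance $r$ of some point of $S$.

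Let $A\subseteq P$ be nonempty and $0\le\eta<1$. An *$\eta$-layer on $A$* is a vector $x\in\mathbb R_{\ge0}^P$ that vanishes outside $A$ and has two properties:

1. $x(K)\le1$ for every clique $K$. (Packing)
2. $x(B(S))\ge(1-\eta)|S|$ for every separated set $S\subseteq A$. (Expansion)

Layers always exist. Let $I$ be a separated subset of $A$ of maximum cardinality. A clique contains at most one point of $I$. For a separated $S\subseteq A$, the set $(I\setminus B(S))\cup S$ is also separated, so $|I\cap B(S)|\ge|S|$. Hence the indicator vector of $I$ is a 0-layer.

This choice suffices for the existence of dominant nets. Finding $I$ is NP-hard, but the same exchange works in a semidefinite relaxation, as we prove in Appendix A.

**Lemma 3.1** (Computing a layer). *For rational $\eta\in(0,1)$, a rational $\eta$-layer on $A$ can be computed deterministically in time polynomial in $n$ and the encoding length of $\eta$.*

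Algorithm 1 writes $w$ as a positive combination of layers. It then builds a net greedily, giving priority to the points whose weight lasted longest.

The decomposition follows the local-ratio method of Bar-Yehuda and Even [2], and the final scan is the usual filtering step [4, 10, 11]. Bounding a union of $k$ cliques layer by layer is familiar from Greene–Kleitman duality [8]. What makes the combination work for all $k$ is the expansion property.

**Algorithm 1:** DOMINANTNET$(P,w,r)$

1. Set $\eta\leftarrow1/(2W)$, $w_1\leftarrow w$, and $t\leftarrow1$.
2. While $A_t:=\{p\mid w_t(p)>0\}$ is nonempty:
   - compute an $\eta$-layer $x_t$ on $A_t$;
   - set $\delta_t\leftarrow\min\{w_t(p)/x_t(p)\mid x_t(p)>0\}$;
   - set $w_{t+1}\leftarrow w_t-\delta_tx_t$ and $t\leftarrow t+1$.
3. Set $\mathrm{last}(p)\leftarrow\max\{t\mid p\in A_t\}$ for all $p$, and $N\leftarrow\emptyset$.
4. Scan the points in order of nonincreasing $\mathrm{last}(p)$. If $p$ has no representative, add it to $N$ and make it the representative of all points in $B(\{p\})$ that have none.
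5. Return $N$ and the representatives.

**Analysis** Let $s_1,s_2,\dots$ be the net points in order of selection, and let $S_k=\{s_1,\dots,s_k\}$. By construction, $N$ is an $r$-net, and the points represented by $S_k$ are exactly those in $B(S_k)$.

**Lemma 3.2** (Decomposition). *The loop ends after $T\le n$ iterations. We have $A_1\supseteq\dots\supseteq A_T$ and $w=\sum_{t\le T}\delta_tx_t$ with all $\delta_t>0$.*

*Proof.* Expansion for a single point shows that $x_t\ne0$. Since $x_t$ vanishes outside $A_t$, the number $\delta_t$ is well defined and positive. Its choice keeps all weights nonnegative and makes at least one more of them zero. The loop ends with $w_{T+1}=0$. ∎

**Lemma 3.3** (Invariant for prefixes). *For all $1\le k\le|N|$ and $t\le T$, we have $S_k\subseteq A_t$ or $A_t\subseteq B(S_k)$.*

*Proof.* The sets $A_t$ are nested, so $p\in A_t$ if and only if $\mathrm{last}(p)\ge t$. Thus $A_t$ is an initial segment of the scan. If it contains $s_k$, it contains $S_k$. Otherwise, all its points are scanned before $s_k$, and each has a representative by the end of its turn. That representative lies in $S_k$. ∎

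**Lemma 3.4** (Dominance). *For all $1\le k\le|N|$ and every union $U$ of $k$ cliques, $w(B(S_k))\ge w(U)$.*

*Proof.* We first show that every layer satisfies
$$x_t(B(S_k))\ \ge\ (1-\eta)\,x_t(U).\tag{1}$$
By Lemma 3.3, there are two cases.

**Case 1:** $S_k\subseteq A_t$. Since $S_k$ is separated, expansion gives $x_t(B(S_k))\ge(1-\eta)k$. Packing gives $x_t(U)\le k$.

**Case 2:** $A_t\subseteq B(S_k)$. Then $B(S_k)$ contains the support of $x_t$, so $x_t(B(S_k))=x_t(P)\ge x_t(U)$.

Multiplying (1) by $\delta_t$ and summing over $t$, we obtain from Lemma 3.2
$$w(B(S_k))\ \ge\ (1-\eta)\,w(U)\ \ge\ w(U)-\tfrac12 .$$
Both $w(B(S_k))$ and $w(U)$ are integers, and the claim follows. ∎

**Lemma 3.5** (Running time). *Algorithm 1 runs in time polynomial in $n$ and $\log W$.*

*Proof.* There are at most $n$ calls to Lemma 3.1, and none takes the numbers $w_t(p)$ as input. So each $x_t$ is a multiple of an integer vector $X_t$ of polynomial encoding length. If $p$ attains the minimum defining $\delta_t$, the update subtracts $w_t(p)X_t/X_t(p)$. This multiplies a common denominator of the weights by $X_t(p)$. All weights stay in $[0,W]$, so their encoding lengths remain polynomial. ∎

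## 4 Our lower bounds

We begin with the factor in Theorem 1.1.

**Lemma 4.1** (The factor 2 is needed). *Give the points $0,1,\dots,6\in\mathbb R$ the weights $2,1,4,1,4,1,2$. One ball of radius 1 can cover weight 9, and two can cover weight 14. No balls $B_1,B_2$ of radius less than 2 satisfy both $w(B_1)\ge9$ and $w(B_1\cup B_2)\ge14$.*

*Proof.* For the first claim, use the centers $\{3\}$ and $\{1,5\}$. A ball of radius less than 2 contains at most four consecutive points. If it contains 0 or 6, its weight is at most 8. So $B_1$ misses both endpoints and $B_2$ misses at least one, which gives $w(B_1\cup B_2)\le13$. ∎

For the space bounds, we construct families of instances that can be told apart from any valid answers to the queries. A family of $2^b$ such instances forces an index of $\Omega(b)$ bits. Throughout, $n$ is sufficiently large.

**Lemma 4.2** (Arbitrary ratio). *Fix $\alpha\ge1$. A center index needs $\Omega(n)$ bits for $\Delta=\alpha+1$. For $n^3\le\Delta\le2^{\sqrt n}$, a radius index needs $\Omega(\sqrt n\log\Delta)$ bits, even on the line.*

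*Proof.* For centers, let $k=\lfloor n/4\rfloor$ and fix $2k$ disjoint pairs of points. Give any $k$ of these pairs distance 1, and let all other distances be $\alpha+1$. An answer to $(k,n-2k)$ must have one center in each close pair. This distinguishes $\binom{2k}{k}$ instances.

For the radius, let $q=\lfloor\sqrt n/2\rfloor$, $\beta=\lceil\alpha\rceil+2$, and $D_j=n\beta^j$. Let $L$ be the largest integer with $nD_{2L+1}\le\Delta$. Then $L=\Omega(\log\Delta)$ and $L\le\sqrt n$. Put $o_i=iD_{2L+1}$.

Given $X\in\{0,1\}^{q\times L}$, we place for each $1\le i\le q$ the points
$$o_i,\ o_i+1,\ \dots,\ o_i+q-i\qquad\text{and}\qquad o_i+D_{2\ell-X_{i\ell}}\quad(1\le\ell\le L).$$
These are at most $q^2+qL\le n$ points. We add $o_{q+1},o_{q+2},\dots$ until there are $n$. All distances lie in $[1,\Delta]$.

Fix $\ell$ and let $\rho=D_{2\ell-1}$. Divide $P$ into the blocks $Q_i=P\cap[o_i,o_i+\rho]$ for $i\le q$, and singletons. The sizes
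$$|Q_i|=q-i+\ell+X_{i\ell}$$
are positive and nonincreasing in $i$. Each block fits in a ball of radius $\rho$ centered in $P$. Distinct blocks are at distance at least $D_{2\ell}-D_{2\ell-1}>\alpha\rho$.

Hence, for $k\le q$, the maximum number of points covered by $k$ balls is $F(k)=\sum_{i\le k}|Q_i|$, both at radius $\rho$ and at radius $\alpha\rho$. The answer to $(k,z)$ is therefore at most $\alpha\rho$ exactly when $n-z\le F(k)$. The answers determine $F$, and thus column $\ell$ of $X$. Varying $\ell$ recovers all $qL$ bits. ∎

**A chain of forced choices.** For $\alpha<2$, we use graphs in which each value of $k$ forces a different solution. The vertices are *sites* and *items*. Sites are divided into groups, and two sites are adjacent exactly when they share a group. Items are adjacent only to sites, and each item is either *basic* or a *test*. A *triple on* a set of sites consists of three basic items, each adjacent to exactly those sites. The graph has the following parts.

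- For $1\le i\le m$, there is a group $\{a_i,b_i,c_i\}$ with triples on $\{a_i,b_i\}$ and on $\{a_i,c_i\}$. Each of $b_i$ and $c_i$ also has one private basic item, adjacent to no other site.
- For $1\le i<m$, there is a triple on $\{b_i,a_{i+1}\}$.
- There are $g\ge0$ *extra groups*, each with a triple on the whole group.
- There are any number of tests, to be specified later.

A set $C$ *covers* its own vertices and their neighbors. For $0\le j\le m$, define
$$U_j=\{b_i,c_i\mid i\le j\}\cup\{a_i\mid i>j\}.$$

**Lemma 4.3** (Forced solutions). *A set $C$ of at most $m+g+j$ vertices leaves at most $2(m-j)$ vertices uncovered if and only if it consists of $U_j$ and one site from each extra group, and covers all tests.*

*Proof.* Such a set covers everything except the $2(m-j)$ private items with $i>j$.

For the converse, let $\pi(C)$ be $2|C|$ plus the number of uncovered basic items, and consider any minimizer of $\pi$. It contains no item, since removing an item saves 2 and uncovers at most one basic item. It covers every triple, since otherwise adding a site costs 2 and saves at least 3. So it meets every extra group, and for each $i$ it contains $a_i$ or both $b_i$ and $c_i$.

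Group $i$ and its private items contribute 4 to $\pi$ for the choices $\{a_i\}$ and $\{b_i,c_i\}$, and at least 5 for the other remaining choices. The triple on $\{b_i,a_{i+1}\}$ forbids $\{a_i\}$ followed by $\{b_{i+1},c_{i+1}\}$. Hence the minimum of $\pi$ is $4m+2g$, and every minimizer consists of some $U_{j'}$ and one site per extra group.

A set $C$ with the stated size and coverage has
$$\pi(C)\le2(m+g+j)+2(m-j)=4m+2g,$$
so it is a minimizer. Its size gives $j'\le j$, and its coverage gives $j'\ge j$. The private items then account for all $2(m-j)$ permitted uncovered vertices, so all tests are covered. ∎

To reach exactly $n$ vertices below, we take $m$ as large as possible and add $O(1)$ tests adjacent to $a_1$ and $b_1$. Every $U_j$ covers these.

**Lemma 4.4** (Radius below ratio 2). *For $\alpha<2$, a radius index needs $\Omega(n)$ bits, even for constant doubling dimension and $\Delta=n$.*

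*Proof.* Let $g=0$ and $J\subseteq\{1,\dots,m-1\}$. For $1\le j<m$, add a test $t_j$ adjacent to $a_j$ and $b_{j+1}$, and also to $b_j$ if $j\in J$. There are $15m-4$ vertices before padding. We use the shortest-path metric.

The set $U_j$ covers $t_i$ through $b_{i+1}$ when $i<j$, and through $a_i$ when $i>j$. It covers $t_j$ exactly when $j\in J$. By Lemma 4.3, $\mathrm{OPT}(m+j,\,2(m-j))$ is at most 1 if $j\in J$, and at least 2 otherwise. As $\alpha<2$, the answers determine $J$.

The graph is connected, so its diameter is less than $n$. To bound the dimension, assign each item to the first group to which it is adjacent. This gives $m$ blocks of constant size. Vertices in blocks $i$ and $i'$ have distance between $|i-i'|$ and $3|i-i'|+4$. The metric is thus within constant distortion of $n$ equally spaced points on a line, and its doubling dimension is constant. ∎

**Lemma 4.5** (Centers below ratio 2). *For $\alpha<2$, a center index needs $\Omega(n^2)$ bits, even for $\Delta=2$.*

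*Proof.* Let $X\in\{0,1\}^{(m-1)\times m}$. We use $g=m+1$ extra groups: the group $\{\sigma_1,\dots,\sigma_{m-1}\}$ and the pairs $\{u_h^0,u_h^1\}$ for $1\le h\le m$. There are two kinds of tests.

- For $1\le j<m$, the test $t_j$ is adjacent to $a_j$, $b_{j+1}$, and $\sigma_j$.
- For $1\le h\le m$ and $e\in\{0,1\}$, the test $y_h^e$ is adjacent to $u_h^e$ and to every $\sigma_j$ with $X_{jh}\ne e$.

There are $23m-2$ vertices before padding, and their names do not depend on $X$. Adjacent vertices have distance 1, and all other pairs have distance 2.

For $1\le j<m$, consider the query $(2m+1+j,\ 2(m-j))$. By Lemma 4.3, a solution of radius at most 1 consists of $U_j$ and one site per extra group, and it covers all tests. Since $U_j$ misses $t_j$, the solution contains $\sigma_j$. Since $\sigma_j$ misses $y_h^{X_{jh}}$, it contains $u_h^{X_{jh}}$ for every $h$. These choices do cover all tests, so there is exactly one solution of radius at most 1.

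Every other solution has radius 2. The index must therefore return this one, which reveals row $j$ of $X$. Varying $j$ recovers $m(m-1)=\Omega(n^2)$ bits. ∎

## 5 Conclusion

For a given radius, a single net serves all numbers of centers and outliers at the optimal ratio 2. The same ratio separates near-linear from quadratic space for reporting centers, and square-root from linear space for reporting the radius.

Three questions remain open. Can dominant nets be maintained efficiently under insertions and deletions? How far can the ratio 24 for nested nets be lowered? How large must an index be when $\alpha$ is exactly 2?

## References

[1] T. M. Apostol. *Introduction to Analytic Number Theory*. Springer, 1976.

[2] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics* 25, 1985.

[3] L. Biabani, A. Hennes, M. Monemizadeh, and M. Schmidt. Faster query times for fully dynamic $k$-center clustering with outliers. *NeurIPS*, 2023.

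[4] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform $k$-center problem. *ICALP*, 2016.

[5] D. Chakrabarty, M. Negahbani, and A. Sarkar. Approximation algorithms for continuous clustering and facility location problems. *ESA*, 2022. arXiv:2206.15105.

[6] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[7] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.

[8] C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. *Journal of Combinatorial Theory, Series A* 20, 1976.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] D. G. Harris, T. Pensyl, A. Srinivasan, and K. Trinh. A lottery model for center-type problems with outliers. *APPROX*, 2017. arXiv:1710.00287.

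[11] D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research* 10, 1985.

[12] W.-L. Hsu and G. L. Nemhauser. Easy and hard bottleneck location problems. *Discrete Applied Mathematics* 1, 1979.

[13] R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.

[14] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization* 1, 1991.

[15] P. Pellizzoni, A. Pietracaprina, and G. Pucci. Fully dynamic clustering and diversity maximization in doubling metrics. *WADS*, 2023. arXiv:2302.07771.

## A Omitted proofs

**Proof of Lemma 3.1.** Let $G$ be the graph on $A$ joining distinct points at distance at most $r$. Its *theta body* $\mathrm{TH}(G)$ is the set of $y\in\mathbb R^A$ for which there are Euclidean vectors $v_0$ and $(v_p)_{p\in A}$ with
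$$\|v_0\|=1,\qquad\langle v_0,v_p\rangle=\|v_p\|^2=y(p),\qquad\langle v_p,v_q\rangle=0\ \text{ for every edge }pq;$$
see [14] for this description.

We use the polynomial-time weak optimization of linear functions over $\mathrm{TH}(G)$ [9, Section 9.3]. Given a rational $\gamma>0$, it deterministically produces a rational vector $\tilde y$ such that some $y\in\mathrm{TH}(G)$ satisfies
$$\|\tilde y-y\|_1\le\gamma\qquad\text{and}\qquad y(A)\ge\max_{y'\in\mathrm{TH}(G)}y'(A)-\gamma.$$
Take $\gamma=\eta/3$. Replacing negative entries of $\tilde y$ by 0 preserves these properties. Extend both vectors by zero outside $A$.

Let $K$ be a clique. The nonzero vectors $v_p$ with $p\in K\cap A$ are pairwise orthogonal. Summing over them, Bessel's inequality gives
$$y(K)=\sum_p\Big\langle v_0,\frac{v_p}{\|v_p\|}\Big\rangle^2\le1.$$

Now let $S\subseteq A$ be nonempty and separated. Replace $v_p$ by $v_0$ for $p\in S$, and by 0 for the other points of $A\cap B(S)$. Every edge with a changed endpoint now has a zero vector at one end, so all constraints still hold. The resulting point of $\mathrm{TH}(G)$ has total mass $y(A)-y(B(S))+|S|$. Near-optimality of $y$ gives $y(B(S))\ge|S|-\gamma$.

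Consequently, $x=\tilde y/(1+\gamma)$ satisfies $x(K)\le1$ and
$$x(B(S))\ \ge\ \frac{|S|-2\gamma}{1+\gamma}\ \ge\ (1-3\gamma)|S|\ =\ (1-\eta)|S|.\qquad∎$$

*Remark.* To compete only with balls of radius $r/2$ centered in $P$, which is enough for Theorem 1.2, a linear program suffices. Maximize $x(A)$ over $x\ge0$ supported on $A$, subject to mass at most 1 in each such ball. A ball containing a point of $S$ lies inside $B(S)$ and contains no other point of $S$. So setting $x$ to 1 on $S$ and to 0 on $B(S)\setminus S$ preserves feasibility, and optimality gives expansion with $\eta=0$. The proof of Lemma 3.4 then applies to unions of $k$ such balls.

**Proof of Lemma 2.4.** Let $r_j=6^{j-1}$. Composing the representative maps moves a point of $P$ to $N^j$ by a distance of at most $\sum_{i=1}^jr_i<6r_j/5$. The weight of a point of $N^j$ counts the input points mapped to it. If $\mathrm{OPT}=0$, level 0 succeeds and is optimal, so assume $\mathrm{OPT}\ge1$.

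Let $j\ge1$ be least with $\mathrm{OPT}\le3r_j/10$. Then $j\ge2$, and minimality gives $\mathrm{OPT}>3r_{j-1}/10=r_j/20$. The images of the optimal clusters in $N^{j-1}$ have diameter at most
$$2\,\mathrm{OPT}+2r_j/5\le r_j,$$
and their union has weight at least $n-z$. By dominance, level $j$ succeeds. The lowest successful level therefore gives a solution of radius less than $6r_j/5<24\,\mathrm{OPT}$. ∎

**Proof of Theorem 1.1.** Run Algorithm 1. For $k\le|N|$, we have $\mathrm{top}(k)\ge w(B(S_k))$, and Lemma 3.4 applies. For $k>|N|$, we have $\mathrm{top}(k)=W$. So the net is dominant, and Lemma 3.5 bounds the running time.

A ball of radius $\rho$ in $M$ meets $P$ in a set of diameter at most $2\rho$. Hence a dominant $2\rho$-net, sorted by weight and followed by the remaining points, is the required sequence. Lemma 4.1 rules out every smaller factor. ∎

**Proof of Theorem 1.2.** For $\alpha>2$, the upper bounds and running times follow from Theorem 1.1 and Lemmas 2.2 and 2.3.

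For $1<\alpha<2$, use the radii 0 and $\alpha^j$ with $0\le j\le\lceil\log_\alpha\Delta\rceil$. At each radius, store for every $k$ the maximum number of points that $k$ balls centered in $P$ can cover. This nondecreasing sequence takes at most $2n$ bits when its differences are written in unary. For a center index, also store a maximizing center set for every $k$ as an $n$-bit vector. A query uses the least stored radius with coverage at least $n-z$, which lies between $\mathrm{OPT}$ and $\alpha\,\mathrm{OPT}$.

The lower bounds are Lemmas 4.2, 4.4, and 4.5. ∎
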